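# Staged Epsilon-Greedy Exploration and the Exact Cost of Misleading Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple exploration schemes rely on short-term rewards to point the way, and these rewards are sometimes wrong. We determine what this costs an agent that must compete with a finite class $\Phi$ of policies in a stochastic environment with arbitrarily many states. A policy has *slack* $L$ if short-term reward, used as a guide to its actions, has total hinge loss at most $L$ on each of its trajectories. We pair a voting learner with an $\epsilon$-greedy schedule that is fixed in advance and annealed one timestep at a time. For $m$ tasks of known length $n$ with $A$ actions, fixed $n$ and margins, and any fixed integer $k>L\ge1$, it uses $O(m^kA^{n+k-1}\ln|\Phi|)$ episodes to reach error arbitrarily close to
$$\frac{L}{\lfloor L\rfloor}\Big(1-\frac1L\Big)^{k-\lfloor L\rfloor}.$$
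For $L>1$ and small margins that may vary between steps, no algorithm improves on this error in the worst case until its budget grows by a further factor of order $mA/\ln(mA)$. In particular, polynomial sample complexity is possible exactly when $L\le1$.

## Introduction

Reinforcement learning agents often explore by adding random actions to a greedy policy. The usual explanation for their success is that rewards are dense: what looks good over the next few steps is mostly what is good in the long run. This explanation does not say how often the short-term signal may be wrong, or whether a more elaborate exploration method would tolerate more.

Rao and Narasimhan (2021) give a clean setting for these questions. Their $m$-stage schedule anneals $\epsilon$ for early timesteps before late ones. They analyze it on deterministic environments made of $m$ tasks, in which the optimal trajectory is strictly ahead of all others at the end of every task. The schedule is *stationary*, meaning that it ignores the data. Following Dabney, Ostrovski, and Barreto (2020), they regard this as a virtue.

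In their setting short-term reward is never wrong. In a deterministic environment a few exceptions are easy to handle, since the agent can replay a prefix and try every way of overruling the reward a few times. In a large stochastic environment the agent may never see a state twice. It observes only averages over states, and a few misleading states can cancel the signal from all the others.

In this paper, we measure the exceptions by a quantity we call slack and compute the resulting cost. Our upper bound holds for every episodic environment and every finite policy class. It makes no assumption on value functions, coverage, or the number of states. Our lower bound holds for all algorithms.

The two bounds match up to a logarithmic factor when the task length, the slack $L>1$, and the target error are fixed, the target avoids a discrete set of jump values, and the margins are small and may vary between steps. In this regime, stationary exploration is minimax optimal. If a single margin must be used throughout, the bounds still match in their dependence on the number of actions.

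The optimal learning curve is a staircase. At slack 2 it is:

| Episodes, in units of $A^{n-1}\ln\lvert\Phi\rvert$ | $(mA)^2$ | $(mA)^3$ | $(mA)^4$ | $(mA)^5$ |
|---|---|---|---|---|
| Best worst-case error | $1$ | $1/2$ | $1/4$ | $1/8$ |

Each halving of the error costs another factor of $mA$. In a deterministic environment with slack 2, the error is already zero in the second column.

Our main learner keeps a weight for every policy. For classes with a common margin, we also give a version that only calls a policy optimization oracle, at the price of roughly squaring the number of episodes.

## Related Work

Dann et al. (2022) bound the cost of $\epsilon$-greedy through a myopic exploration gap, assuming Bellman completeness and bounded Bellman Eluder dimension. Their lower bound applies to $\epsilon$-greedy rather than to all algorithms. Laidlaw, Russell, and Dragan (2023) and Laidlaw et al. (2024) also learn one timestep at a time. They assume that acting greedily on a short lookahead is optimal, and in stochastic environments they assume an accurate regression oracle. Their condition on the environment corresponds to slack zero.

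Competing with an arbitrary policy class is possible by importance sampling, at a cost exponential in the horizon (Kearns, Mansour, and Ng 1999). Later work asks when this can be avoided through low-rank dynamics (Dann et al. 2021), the structure of the class (Jia et al. 2023; Li et al. 2026), resets (Krishnamurthy, Li, and Sekhari 2025), or gradient dominance (Sherman, Koren, and Mansour 2025). We use only the rewards. Our lower bound borrows from this literature the device of hiding information behind a randomly labeled observation.

Two other results are close to special cases of ours. Limited discrepancy search (Harvey and Ginsberg 1995) handles a heuristic that is wrong a few times in a deterministic tree. Sriraman et al. (2026) learn a deterministic policy from noisy expert labels that favor the correct action by a margin, which is an imitation analogue of slack zero.

Our learner is assembled from known tools. Freezing one timestep at a time is forward training (Ross and Bagnell 2010). The vote is the fixed-point construction of Blum and Mansour (2007) for regret with time selection. Morrill et al. (2021) apply time selection to the reach probabilities of deviations in extensive-form games. The weight update is from Cesa-Bianchi, Mansour, and Stoltz (2007), and charging mistakes to a hinge loss is classical (Freund and Schapire 1999). The oracle version uses the decision-list updates of Tosh and Hsu (2022) and Globus-Harris, Kearns, and Roth (2022). Our contribution is the sharp tail bound on the number of corrections a greedy policy needs, the matching lower bound, and the learning curve that follows.

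## Background

An episode has $T$ steps, with actions in $\{0,\dots,A-1\}$ and $A\ge2$. The history at step $t$ is $x_t=(s_1,a_1,r_1,\dots,s_t)$. An environment specifies the law of the initial state, and of the next reward and state given the history and action. We assume there are countably many histories. Each episode has a return $R\in[0,1]$, and $V(\pi)$ is the expected return of a policy $\pi$. A learner plays complete episodes and then outputs a policy.

For each step $t$, the learner is given a *score* $Y_t\in[0,1]$, which is a known function of the finished episode, and a *lookahead* $n_t\in\{1,\dots,T-t+1\}$. A *plan* at $x_t$ is a deterministic, history-dependent rule for the next $n_t$ actions. Let $q(x_t,u)$ be the expectation of $Y_t$ when the agent follows plan $u$ from $x_t$ and then acts uniformly at random. Let $q^*(x_t,a)$ be the supremum of $q(x_t,u)$ over plans that begin with $a$. Neither function is known to the learner. We write
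$$\Lambda=\sum_{t=1}^T A^{n_t}.$$

Our main example is an ***m*-task environment**. Here $T=mn$, the steps form $m$ consecutive tasks of length $n$, and each task's total reward lies in $[0,1]$. The return is the average of the task rewards. The score $Y_t$ is the reward of the task containing $t$, and the lookahead runs to the end of that task. Thus $\Lambda\le2mA^n$.

**Definition 1** (Candidates)**.** *Fix $\Delta\in(0,1]$. A candidate $\phi$ assigns to each history $x$:*

- *a set $G_\phi(x)$ of approved actions;*
- *a plan $u_\phi(x)$ whose first action $a_\phi(x)$ is approved;*
- *a margin $\Delta_\phi(x)\in[\Delta,1]$.*

*Its value $V(\phi)$ is the infimum of $V(\pi)$ over policies that take only approved actions.*

The learner is given a finite class $\Phi$ of candidates. The basic case is a *plain policy*: for a deterministic policy $\pi$, the only approved action is $\pi(x)$ and the plan is to follow $\pi$. Then $V(\phi)=V(\pi)$. Larger approved sets let a candidate declare several actions equally acceptable.

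## Staged Epsilon-Greedy Exploration

Our schedule follows Rao and Narasimhan (2021), with three changes. There is one stage per timestep, $\epsilon$ drops all at once, and it drops to a floor that may be positive.

**Definition 2** (Staged annealing with a floor)**.** *Fix integers $1\le k\le T$ and $K\ge1$, and let $\epsilon_0=(k-1)/T$. Stage $t\le T$ has $KA^{n_t}$ episodes, and a final stage $T+1$ has $K$ episodes. At step $t$ of episode $h$,*
$$\epsilon(h,t)=\begin{cases}\epsilon_0&\text{if } t<\mathrm{stage}(h),\\ 1&\text{otherwise.}\end{cases}$$

At each step before the current stage, the learner draws a greedy *proposal* $b_t$. It plays $b_t$ with probability $1-\epsilon_0$ and a uniform action otherwise.

The *record* $z_t$ consists of $x_t$ and the earlier proposals. We write $x$ for the history in a record $z$, and $D(z)$ for the number of its steps with $a_s\ne b_s$. A *rule* $P(\cdot\mid z)$ is a distribution over $\Phi$ for each record. It proposes $a_\psi(x)$ with $\psi\sim P(\cdot\mid z)$. Stage $t$ produces a rule $\bar P_t$, which is used at step $t$ from then on.

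The *corrected policy* $\pi_\phi$ draws proposals from these rules. It plays the proposal when $\phi$ approves it. Otherwise it plays $a_\phi(x_t)$, and we call this a *correction*. If $\phi$ is a plain policy, $\pi_\phi$ is that policy. A record *fits* $\phi$ if each of its actions is what $\pi_\phi$ would play given the recorded proposal.

For a record with $D(z)<k$, define
$$\omega(z)=\prod_{s}\frac{1}{(1-\epsilon_0)\mathbf 1\{a_s=b_s\}+\epsilon_0/A},\qquad C=\Big(\frac{eTA}{k-1}\Big)^{k-1},$$
where the product is over the actions in $z$, and $C=1$ when $k=1$.

The learner keeps a weight $w_{\phi,j}$ for each $\phi\in\Phi$ and $j\in[k]$. It measures the evidence that the $j$th correction made by $\phi$ improves the score. Let
$$f_{\phi,j}(z,\psi)=\frac{\omega(z)}{C}\,\frac{\Delta}{\Delta_\phi(x)}$$
if $z$ fits $\phi$, $D(z)=j-1$ and $a_\psi(x)\notin G_\phi(x)$. Otherwise let $f_{\phi,j}(z,\psi)=0$.

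After an episode of stage $t$, set $y_\psi=Y_t$ if the $n_t$ actions starting at step $t$ happened to follow $u_\psi(x_t)$, and $y_\psi=0$ otherwise. The *gain* of $(\phi,j)$ against a rule $P$ is
$$g_{\phi,j}(P)=\sum_{\psi}P(\psi\mid z_t)\,f_{\phi,j}(z_t,\psi)\,(y_\phi-y_\psi).$$

The *vote* at $z$ is a stationary distribution of the continuous-time Markov chain on $\Phi$ that jumps from $\psi$ to $\phi$ at rate $\sum_jw_{\phi,j}f_{\phi,j}(z,\psi)$. If there are several, we choose one in a fixed way.

**Algorithm 1: Staged Voting** (parameters $k,K,\lambda$)

1. Set every weight to 1.
2. For each stage $t=1,\dots,T$:
   - For each episode $h$ of the stage, let $P_h$ be the vote under the current weights. Play the episode as in Definition 2. Multiply each $w_{\phi,j}$ by $1+\lambda g_{\phi,j}(P_h)$.
   - Let $\bar P_t$ be the average of the rules $P_h$ from this stage.
3. Play stage $T+1$. Let $\hat V(\phi)$ be the average over its episodes of $\omega(z)R\,\mathbf 1\{z\text{ fits }\phi,\ D(z)<k\}$, where $z$ is the complete record.
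4. Output $\hat\pi=\pi_{\hat\phi}$, where $\hat\phi$ maximizes $\hat V$.

## Examples

We report no experiments. Two small examples motivate the analysis instead.

### A Chain with a Decoy

The first shows why we use local scores in place of Q-learning on full returns. Take $n=1$, two actions, and no discounting. An episode that starts with action 0 earns $3/4$ at each of its $m$ steps. An episode that starts with action 1 earns 1 per step until it first plays 0, and nothing afterward. The all-ones trajectory is strictly ahead after every task, so this MDP is in the class of Rao and Narasimhan (2021).

Run their $m$-stage Q-learner for $H\ge2m$ episodes. With probability at least $1/4$, it tries action 0 in the first episode and learns that it is worth $3m/4$. During the first stage all later actions are uniform, so the chance of seeing an initial run of at least $3m/4$ ones is at most $H2^{1-3m/4}$. If it has tried action 0 and seen no such run, it starts with 0 forever after.

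Their upper bound therefore needs an extra hypothesis, such as zero reward off the optimal path. Scoring the first action by the first task alone avoids the problem.

### A Lock Hidden in an Average

The second example previews the lower bound informally. An agent meets a sequence of doors, each with one secret action. Half of the states at a door are good and half are bad, according to a labeling too large to learn.

At a good state, the secret action pays $\frac12+\Delta$ and leads to the next door. At a bad state, it pays $\frac12-\Delta$ and the agent meets no more doors. Every other action produces one of these two outcomes by a fresh coin flip, and so is worth $\frac12$. A prize goes to an agent that passes $k$ doors using only secret actions.

Short-term reward misleads about the secret policy at most once per episode. Yet all actions look identical to the learner at every door. A prize that is reachable with probability $2^{-k}$ takes at least about $A^k$ episodes to find.

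## Theoretical Analysis

**Definition 3** (Slack)**.** *The shortfall of a candidate $\phi$ at $x$ is*
$$\ell_\phi(x)=\max_{a\notin G_\phi(x)}\Big(1-\frac{q(x,u_\phi(x))-q^*(x,a)}{\Delta_\phi(x)}\Big)_+,$$
*or zero if every action is approved. The candidate has slack at most $L$ if $\sum_t\ell_\phi(x_t)\le L$ on every possible trajectory whose actions are all approved.*

A step costs nothing if the candidate wins by its margin. It costs 1 if the candidate ties with an unapproved action, and more if it loses. Slack places no condition on histories that the candidate does not reach.

The optimal policy in the class of Rao and Narasimhan has slack zero for a small enough margin. The secret policy above accumulates shortfall at most 2 at the doors. Every candidate in every environment has slack at most $T(1+1/\Delta)$.

For $L\ge1$ and an integer $k\ge1$, define
$$\rho_k(L)=\begin{cases}1&\text{if }k\le L,\\[2pt] \dfrac{L}{\lfloor L\rfloor}\Big(1-\dfrac1L\Big)^{k-\lfloor L\rfloor}&\text{if }k>L.\end{cases}$$
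The left and right limits agree at each integer $L\ge2$, so $\rho_k$ is continuous on $(1,\infty)$. Our two main results are the following.

**Proposition 1.** *Fix $L>1$, $k\ge1$ and $\eta\in(0,1)$. There is $\Delta>0$, depending only on these, with the following property. Let $A\ge2$, $n,d\ge1$, $m$ and $M$ be integers with $k+1\le M\le\eta m/8$ and*
$$B:=\binom{M}{k+1}(A-1)^k(A^n-1)\ge 8/\eta.$$
*There is a class $\Phi$ of $B^d$ plain policies, with margins in $[\Delta,1]$, such that for every learner using at most $\eta dB/8$ episodes, some finite $m$-task MDP and some $\phi\in\Phi$ of slack at most $L$ satisfy*
$$\mathbb E\,V(\hat\pi)\le V(\phi)-\rho_k(L)+\eta.$$
*If $M=k+1$, one constant margin suffices for the whole class.*

**Proposition 2.** *Take any environment, any finite class $\Phi$, any $1\le k\le T$, and $\eta,\delta\in(0,1)$. Let $\iota=\ln(2k|\Phi|^2/\delta)$. Run Algorithm 1 with*
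$$K=\Big\lceil\frac{576\,C\iota}{\eta^2\Delta^2}\Big\rceil,\qquad\lambda=\frac{\eta\Delta}{48},$$
*which takes $K(\Lambda+1)$ episodes. With probability at least $1-\delta$, simultaneously for all $L\ge1$ and all $\phi\in\Phi$ of slack at most $L$,*
$$V(\hat\pi)\ge V(\phi)-\rho_k(L)-\eta.$$

The algorithm does not need to know $L$. To compare the two bounds, consider $m$-task environments and classes with $\ln|\Phi|\le\Gamma$ and margins at least $\Delta$. Let $H^*(\zeta)$ be the fewest episodes with which some learner guarantees $\mathbb EV(\hat\pi)\ge V(\phi)-\zeta$, for all such environments and classes and all $\phi\in\Phi$ of slack at most $L$.

**Corollary 1.** *(a) Fix $n\ge1$, $L>1$, $k\ge2$ and $\zeta$ with $\rho_k(L)<\zeta<\rho_{k-1}(L)$, and fix a sufficiently small $\Delta$. For all large $m$, all $A\ge2$ and all $\Gamma\ge(n+k)\ln(mA)$,*
$$c\,\frac{m^kA^{n+k-1}\,\Gamma}{\ln(mA)}\le H^*(\zeta)\le c'\,m^kA^{n+k-1}\,\Gamma,$$
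*where $c,c'>0$ depend only on the fixed quantities.*

*(b) If $L\le1$, then $H^*(\zeta)$ is bounded by a polynomial in $m,A^n,\Gamma,1/\Delta$ and $1/\zeta$. If $L>1$, there is no such polynomial, even for $n=1$ and plain policies with a common margin.*

As $\zeta\to0$, the exponent in part (a) is $k\sim\ln(1/\zeta)/\ln\frac{L}{L-1}$.

**Remark 1.** *Write $\mathbb P_\phi$ and $\mathbb E_\phi$ for probability and expectation under $\pi_\phi$. In an episode of stage $t\le T+1$, every record $z$ with $D(z)<k$ satisfies*
$$\mathbb P_\phi(z_t=z)=\omega(z)\,\mathbf 1\{z\text{ fits }\phi\}\,\mathbb P(z_t=z),\qquad\omega(z)\le C.\tag{1}$$
*The identity holds because the two processes differ only in how the action is chosen given the proposal.*

*For $k=1$ we have $\omega=1$. For $k\ge2$, every factor of $\omega$ lies in $[1,A/\epsilon_0]$, and the factors with $a_s=b_s$ are at most $1/(1-\epsilon_0)$. Hence*
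$$\omega(z)\le(A/\epsilon_0)^{k-1}(1-\epsilon_0)^{-(T-k+1)}\le C.$$
*In particular $0\le f_{\phi,j}\le1$ and $|g_{\phi,j}|\le1$. Under $\pi_\phi$, the quantity $D(z_t)$ counts the corrections made before step $t$.*

We prove the lower bound first.

*Proof of Proposition 1.* **Constants.** By continuity, choose $L'\in(1,L)$ with $L'\ge L/2$ and $\rho_k(L')\ge\rho_k(L)-\eta/8$. Put
$$r=\lfloor L'\rfloor,\qquad\kappa=\frac{L}{L'}\in(1,2],\qquad\sigma=\min\Big\{\frac\eta8,\frac1{2L}\Big\},\qquad\Delta=\sigma(\kappa-1).$$

The environment has $k$ gates. Gate $j$ is passed with probability $\beta_j$. Its *cost* is $v_j$ on a pass and $L'$ on a failure, where
$$(\beta_j,v_j)=\begin{cases}(1-1/L',\ 0)&j<k-r,\\ ((L'-1)/r,\ L'-r)&j=k-r,\\ (1,\ 1)&j>k-r.\end{cases}$$
Direct calculation gives three facts:

1. Each gate has mean cost $\beta_jv_j+(1-\beta_j)L'=1$.
2. If the gates are tried in order until the first failure, the total cost is at most $L'$.
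3. $\prod_j\beta_j=\rho_k(L')$.

A gate whose realized cost is $v$ pays $\frac12+\sigma(1-\kappa v)$. This payment lies in $[\sigma,1]$, and by the first fact its mean is $\frac12-\Delta$.

**The environments.** The $n$ actions of a task form a *word*, and the task's reward is paid at its end. The all-zero word is *idle*. A word $(a,0,\dots,0)$ with $a\ne0$ is a *try* with letter $a$.

A *key* consists of tasks $i_1<\dots<i_{k+1}\le M$, nonzero letters $a^1,\dots,a^k$, and a non-idle word $\mathbf w$. There are $B$ keys.

Let $H=\lfloor\eta dB/8\rfloor$ and $Z=\lceil8(H+1)^2/\eta\rceil$. An environment is specified by a key for each *context* in $[d]$, and a pass or fail *label* for each gate and each *tag* in $[Z]$. Gates with $\beta_j=1$ are always labeled pass. Every episode begins by showing an independent uniform context and tag. The agent starts in mode 1, and the modes behave as follows.

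- **Mode $j\le k$.** Idling pays $\frac12$ and keeps the mode. A try triggers gate $j$ and earns its payment. The mode then becomes $j+1$ on a pass and *out* on a failure. If the try is at task $i_j$ with letter $a^j$, the outcome is the tag's label for gate $j$. Otherwise it is a fresh coin with pass probability $\beta_j$. Any other word pays 0 and leads to *out*.
- **Mode $k+1$.** Idling pays $\frac12$ and keeps the mode. Any other word submits a *guess*, consisting of the tasks and letters of the $k$ tries, the current task, and the current word. If the guess is the context's key, it pays 1 and the mode becomes *won*. Otherwise it pays 0 and the mode becomes *out*.
- **Modes *out* and *won*.** These are absorbing. Idling pays $\sigma$ in *out* and 1 in *won*. Other words pay 0.

After task $M$, every mode other than *won* becomes *out*. The mode is observed. Taking the history as the state gives a finite MDP.

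**The class.** For each assignment of keys to contexts, $\Phi$ contains the following policy. In mode $j\le k$ it tries $a^j$ at task $i_j$. In mode $k+1$ it plays $\mathbf w$ at task $i_{k+1}$. In all other tasks it idles. Its margin is $\Delta$ during idle tasks in modes $1,\dots,k$, and $\sigma$ elsewhere. If $M=k+1$, those idle tasks never occur on its trajectories, and we use margin $\sigma$ everywhere.

Let $\phi$ be the policy with the true keys. We check its shortfalls in each kind of task.

- When it idles in a numbered mode, it earns $\frac12$. Any deviation has mean at most $\frac12-\Delta$ in modes $j\le k$, and earns 0 in mode $k+1$. The shortfall is zero.
- At the first step of its try at gate $j$, the tag determines the cost $v$. The plan is worth $\frac12+\sigma(1-\kappa v)$, and the best alternative is to idle for $\frac12$. The shortfall is $\kappa v$. At later steps of this task, the plan is worth at least $\sigma$ and deviations earn 0.
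- When it plays $\mathbf w$, it earns 1 against at most $\frac12$. In *out* it earns $\sigma$ against 0, and in *won* it earns 1 against 0. These shortfalls are zero.

By the second fact, $\phi$ has slack at most $\kappa L'=L$ in every such environment.

**The error.** Draw the keys independently and uniformly. Draw the labels independently, with pass probability $\beta_j$ at gate $j$. By the third fact, $\phi$ wins with probability $\rho_k(L')$, and it then earns 1 in each of the last $m-M$ tasks. So
$$\mathbb EV(\phi)\ge\rho_k(L')(1-\eta/8)\ge\rho_k(L)-\eta/4.$$
An episode without a win has return at most $M/m+\sigma\le\eta/4$.

We may assume the learner plays exactly $H$ episodes. Let its output play one more. Some tag repeats among these episodes with probability at most $(H+1)^2/Z\le\eta/8$. Condition on distinct tags. Each label is then used at most once, so the process has the same law as one in which every gate uses a fresh coin. In that process, the keys matter only when a guess is checked.

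Let $c$ be the context of the last episode, and let $H_c$ be the number of earlier episodes with context $c$. Condition on the contexts, tags, gate coins, the learner's random bits, and all keys except that of $c$. Consider the run in which every guess in context $c$ is rejected. This run is now fixed, and it submits at most $H_c+1$ guesses in context $c$. Unless the key of $c$ is one of them, the true run is identical and the last episode does not win.

Since $\mathbb EH_c=H/d$, the last episode wins with probability at most
$$\frac\eta8+\frac{H/d+1}{B}\le\frac{3\eta}8.$$
Hence $\mathbb EV(\hat\pi)\le5\eta/8$ and $\mathbb E[V(\phi)-V(\hat\pi)]\ge\rho_k(L)-\eta$. Some fixed environment attains this bound. □

For the upper bound, we show that candidates with small slack rarely need $k$ corrections. The first lemma relates gains to shortfalls.

**Lemma 1.** *Fix $\bar P_1,\dots,\bar P_{t-1}$, a rule $P$, and a pair $(\phi,j)$. Let*
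$$\nu(z)=\mathbf 1\{D(z)=j-1\}\sum_\psi P(\psi\mid z)\,\mathbf 1\{a_\psi(x)\notin G_\phi(x)\}.$$
*In a fresh episode of stage $t$, the gain $g=g_{\phi,j}(P)$ satisfies*
$$\mathbb Eg\ge\frac{\Delta}{CA^{n_t}}\,\mathbb E_\phi\big[\nu(z_t)(1-\ell_\phi(x_t))\big],\qquad\mathbb Eg^2\le\frac{2}{CA^{n_t}}\,\mathbb E_\phi[\nu(z_t)].$$

*Proof.* Actions from step $t$ onward are uniform, so $\mathbb E[y_\psi\mid z_t]=A^{-n_t}q(x_t,u_\psi(x_t))$. Whenever $a_\psi(x)\notin G_\phi(x)$, Definition 3 gives
$$q(x,u_\phi(x))-q(x,u_\psi(x))\ge q(x,u_\phi(x))-q^*(x,a_\psi(x))\ge\Delta_\phi(x)(1-\ell_\phi(x)).$$
Therefore
$$\mathbb E[g\mid z_t]\ge\frac{\Delta}{CA^{n_t}}\,\omega(z_t)\,\mathbf 1\{z_t\text{ fits }\phi\}\,\nu(z_t)(1-\ell_\phi(x_t)),$$
and (1) gives the first claim.

For the second, Jensen's inequality and $f_{\phi,j},y_\phi,y_\psi\in[0,1]$ give
$$g^2\le\sum_\psi P(\psi\mid z_t)\,f_{\phi,j}(z_t,\psi)\,(y_\phi+y_\psi).$$
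Now use $\mathbb E[y_\phi+y_\psi\mid z_t]\le2A^{-n_t}$, the bound $\Delta\le\Delta_\phi$, and (1). □

Once all the rules are frozen, fix $\phi$. Let $p_j$ be the probability that $\pi_\phi$ makes at least $j$ corrections. Let $\bar\ell_j$ be the expected shortfall at its $j$th correction, counted as zero if there is none. A learner that knew $q^*$ would only be corrected where the shortfall is at least 1. The next lemma says that the vote achieves this on average, separately for each $j$.

**Lemma 2.** *Let $\xi\in(0,\frac12]$, $\lambda=\xi\Delta/4$ and $K\ge1$. With probability at least $1-\delta/2$, for all $\phi\in\Phi$ and $j\in[k]$,*
$$(1-\xi)\,p_j\le\bar\ell_j+\frac{4C\iota}{K\xi\Delta^2}.$$

*Proof.* In each episode, only the index $j=D(z_t)+1$ can have nonzero gains. For that index, stationarity of the vote gives
$$\sum_\phi w_{\phi,j}\,g_{\phi,j}(P_h)=\sum_{\psi,\phi}P_h(\psi\mid z_t)\,w_{\phi,j}f_{\phi,j}(z_t,\psi)\,(y_\phi-y_\psi)=0,$$
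since the coefficient of each $y_\phi$ is the flow into $\phi$ minus the flow out of it. Thus $\sum_\phi w_{\phi,j}=|\Phi|$ at all times. The weights stay positive, so each is at most $|\Phi|$.

Fix $(\phi,j)$ and write $g_h=g_{\phi,j}(P_h)$. Let $\mu_h$ and $\mu_h'$ be its first and second moments given the earlier episodes. We have $|\lambda g_h|\le\frac12$, and $1/(1+y)\le1-y+2y^2$ for $y\ge-\frac12$. It follows that the running product
$$\prod_h\frac{\exp(\lambda\mu_h-2\lambda^2\mu'_h)}{1+\lambda g_h}$$
is a nonnegative supermartingale starting at 1.

By Markov's inequality, its value after stage $T$ is at most $2k|\Phi|/\delta$, except with probability $\delta/(2k|\Phi|)$. Its denominator is the final weight $w_{\phi,j}\le|\Phi|$. A union bound shows that, with probability at least $1-\delta/2$, every pair satisfies
$$\sum_h(\lambda\mu_h-2\lambda^2\mu'_h)\le\iota.\tag{2}$$

The function $\nu$ in Lemma 1 is linear in the rule, and $\bar P_t$ is the average of the $KA^{n_t}$ rules of stage $t$. For $P=\bar P_t$, the value $\nu(z_t)$ is the conditional probability that the $j$th correction occurs at step $t$. Summing Lemma 1 over episodes and stages therefore gives
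$$\sum_h\mu_h\ge\frac{K\Delta}{C}(p_j-\bar\ell_j),\qquad\sum_h\mu'_h\le\frac{2K}{C}\,p_j.$$
Substituting into (2) yields $\frac{K\lambda\Delta}{C}\big((1-\xi)p_j-\bar\ell_j\big)\le\iota$, which is the claim. □

**Lemma 3.** *Suppose $\phi$ has slack at most $L$, where $L\ge1$, and $p_j\le\bar\ell_j+\theta$ for all $j\in[k]$, where $\theta\ge0$. Then $p_k\le\rho_k(L)+3\theta$.*

*Proof.* Let $r=\lfloor L\rfloor$. The claim is trivial for $k\le r$, so assume $k>r$. Put $S_j=\sum_{i=j}^k\bar\ell_i$.

The shortfalls at corrections $j,\dots,k$ sum to at most $L$, and they sum to zero unless there is a $j$th correction. Hence $S_j\le Lp_j$. For $j<k$ this gives
$$S_{j+1}=S_j-\bar\ell_j\le S_j-p_j+\theta\le(1-1/L)S_j+\theta.$$
Starting from $S_1\le L$, we obtain $S_{k-r+1}\le L(1-1/L)^{k-r}+L\theta$. Since $p_j$ is nonincreasing in $j$,
$$rp_k\le\sum_{j=k-r+1}^kp_j\le S_{k-r+1}+r\theta.$$
Divide by $r$ and use $L/r<2$. □

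We will use Bernstein's inequality in the following form. If $X$ has variance at most $v$ and $|X-\mathbb EX|\le b$, then the mean of $N$ independent copies differs from $\mathbb EX$ by more than $\alpha$ with probability at most $2\exp(-N\alpha^2/(2v+2b\alpha/3))$.

*Proof of Proposition 2.* Apply Lemma 2 with $\xi=\eta/12$. Our choice of $K$ makes its last term at most $\xi$, so $p_j\le\bar\ell_j+\eta/6$ for all $\phi$ and $j$. By Lemma 3, every candidate of slack at most $L$ satisfies
$$p_k\le\rho_k(L)+\eta/2.\tag{3}$$

Condition on the frozen rules. By (1), each term averaged in $\hat V(\phi)$ lies in $[0,C]$ and has mean
$$\tilde V(\phi)=\mathbb E_\phi\big[R\,\mathbf 1\{\text{fewer than }k\text{ corrections}\}\big]\le1.$$
Its variance is therefore at most $C$. By Bernstein's inequality and a union bound, $|\hat V(\phi)-\tilde V(\phi)|\le\eta/4$ for all $\phi$, except with probability
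$$2|\Phi|\exp\big(-K\eta^2/(48C)\big)\le2|\Phi|e^{-12\iota}\le\delta/2.$$

The policy $\pi_\phi$ takes only approved actions, so $V(\pi_\phi)\ge V(\phi)$. Thus
$$V(\hat\pi)\ge\tilde V(\hat\phi)\ge\tilde V(\phi)-\eta/2\ge V(\phi)-p_k-\eta/2,$$
and (3) completes the proof. □

*Proof of Corollary 1.* (a) For the upper bound, apply Proposition 2 with $\eta=\delta=(\zeta-\rho_k(L))/2$. Here $C=O((mA)^{k-1})$, $\Lambda\le2mA^n$ and $\iota=O(\Gamma)$.

For the lower bound, apply Proposition 1 with $k-1$ in place of $k$, with $\eta=(\rho_{k-1}(L)-\zeta)/2$, and with $M=\lfloor\eta m/8\rfloor$. For large $m$ we have $B=\Theta(m^kA^{n+k-1})$ and $\ln B\le(n+k)\ln(mA)\le\Gamma$. Take $d=\lfloor\Gamma/\ln B\rfloor\ge\Gamma/(2\ln B)$.

(b) For $L\le1$, apply Proposition 2 with $k=2$ and note that $\rho_2(1)=0$. (When $T=1$, uniform actions and importance weighting suffice.)

For $L>1$, fix any $k$. Apply Proposition 1 with $\eta=\rho_k(L)/2$, $n=d=1$, $M=k+1$ and $m=\lceil8M/\eta\rceil$, and let $A$ grow. Reaching error $\eta/2$ takes $\Omega(A^{k+1})$ episodes, while $\ln|\Phi|=O(\ln A)$ and all other parameters are constant. Since $k$ is arbitrary, no polynomial bound holds. □

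Algorithm 1 enumerates $\Phi$. We can avoid this with a *policy optimization oracle*. Given partial trajectories with real weights, the oracle returns a policy in $\Phi$ that maximizes the total weight of those trajectories on which it agrees with every action.

**Proposition 3.** *Suppose $\Phi$ consists of plain policies with common margin $\Delta$. The guarantee of Proposition 2 can be achieved with a fixed staged schedule and*
$$\tilde O\Big(\frac{\Lambda C^2T^3\ln(|\Phi|/\delta)}{\eta^3\Delta^3}\Big)$$
*episodes, where $\tilde O$ hides logarithms of $T,C,1/\eta$ and $1/\Delta$. The number of oracle calls, policy evaluations and arithmetic operations is polynomial in the number of episodes.*

*Proof.* Set
$$\theta=\frac\eta6,\qquad\alpha_t=\frac{\theta\Delta}{TCA^{n_t}},\qquad I=\Big\lceil\frac{2TC}{\theta\Delta}\Big\rceil+1,\qquad\iota'=\ln\frac{4k|\Phi|TI}{\delta}.$$
Stage $t$ now consists of $I$ rounds, each with $\lceil80\iota'T^2CA^{n_t}/(\theta\Delta)^2\rceil$ fresh episodes. Begin the stage with a rule $P$ concentrated on any one candidate.

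In each round, find the pair $(\phi,j)$ with the largest empirical mean of $g_{\phi,j}(P)$. If this mean is at most $3\alpha_t/4$, set $\bar P_t=P$ and ignore the remaining rounds. Otherwise modify $P$ as follows: after drawing $\psi$, replace it by $\phi$ with probability $f_{\phi,j}(z,\psi)$.

By Lemma 1, the gains have second moment at most $2/(CA^{n_t})$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/2$, all empirical means in all rounds are accurate to $\alpha_t/4$. Assume this event.

The potential $\mathbb E\sum_\psi P(\psi\mid z_t)y_\psi$ lies in $[0,A^{-n_t}]$. Each modification raises it by exactly $\mathbb Eg_{\phi,j}(P)>\alpha_t/2$. So there are fewer than $I$ modifications, and the stage freezes a rule whose expected gains are all at most $\alpha_t$.

By Lemma 1, this rule satisfies $\mathbb E_\phi[\nu(z_t)(1-\ell_\phi(x_t))]\le\theta/T$. Summing over $t$ gives $p_j\le\bar\ell_j+\theta$. Lemma 3 and the final stage now apply as in Proposition 2.

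It remains to check the computation. For fixed $j$, each gain is a signed combination of indicators that $\phi$ agrees with one of three kinds of partial trajectory: the prefix $x_t$, that prefix followed by some $a_\psi(x_t)$, or that prefix followed by the next $n_t$ observed steps. Each maximization therefore takes $k$ oracle calls, and maximizing $\hat V$ takes one more. Each rule is a list of at most $I$ candidates, so its probabilities can be computed in polynomial time. □

Slack zero admits a faster rate. Take $k=1$, $\xi=\frac12$ and $K=\lceil16\iota/(\eta\Delta^2)\rceil$ in Lemma 2. Every candidate of slack zero then has $p_1\le\eta$. The policy that always plays its proposal agrees with $\pi_\phi$ until the first correction, so its value is at least $V(\phi)-\eta$. This learns a stochastic version of the class of Rao and Narasimhan in $O(mA^n\ln(2|\Phi|/\delta)/(\eta\Delta^2))$ episodes.

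The infinite staircase is caused by randomness in the environment. In a deterministic $m$-task environment, the agent can compute $q^*$ along any trajectory using $\Lambda$ episodes of replay. An action maximizing $q^*$ is unapproved only where the shortfall is at least 1, so at most $\lfloor L\rfloor$ corrections are needed. Limited discrepancy search then reaches zero error in $O(\Lambda(TA)^{\lfloor L\rfloor})$ episodes. Proposition 1 shows that, for $L>1$, no fixed exponent suffices for all error levels in stochastic environments.

## Discussion

For policy classes in stochastic multi-task environments, slack 1 is the boundary of polynomial learnability. Beyond it, and once $k>L$, each further factor of $mA$ in the budget removes a $1/L$ fraction of the remaining worst-case error. In the regime of Corollary 1, bonuses, counts and other adaptive exploration methods cannot improve on a fixed $\epsilon$-greedy schedule by more than a logarithmic factor in the worst case. They may still help in environments with additional structure, such as few states.

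Several questions remain open. Our lower bound on the exponent of $m$ uses two margin values, and we do not know the optimal exponent of $m$ under a single margin. The oracle version has sample complexity quadratic in $C$, which may not be necessary. Finally, we assume that the scores are given. Choosing scores that make the slack small is a form of reward design, and it would be interesting to learn them from data.
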